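# The Sample Cost of Task-Local Signatures for Adapter Retrieval: A Chebyshev Staircase and Its Collapse under Batching

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner with one adapter per task must identify the task of its test inputs. Le et al. (2026) do this with frozen Gaussian signatures, each computed from its own task's embeddings, but their guarantee treats the signatures as exact. We determine, up to constant factors, how many training embeddings per task such task-local retrieval needs. Let $d$ be the dimension, $B$ the test batch size, and $L=\log(n/\epsilon)$ for $n$ tasks and error $\epsilon$. We assume one Gaussian per task with covariance spectrum in $[1,\varrho]$, and a fixed, sufficiently large concentration constant for the embeddings of other tasks. The separation factor $\delta$ is fixed strictly between two explicit Chebyshev thresholds $\delta_k<\delta_{k-1}$, with $k\ge2$. If $B\le c\sqrt L$ and $BL\le cd$, the optimal sample size is $\Theta\big(d^{1-1/k}(L/B)^{1/k}\big)$. If $B\ge C\sqrt L$ and $L\le cd$, it is $\Theta(\sqrt L)$. A constant-factor increase in batch size thus removes a polynomial dependence on dimension. In contrast, the eigenvalue-floored single-Gaussian fit with plurality voting can need $\Omega(d)$ samples at every batch size.

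## 1 Introduction

In continual learning, tasks arrive one after another and their data are then discarded. With a pre-trained backbone, a common way to protect earlier tasks is to train a small adapter for each and freeze it. The difficulty then moves to inference, where the learner must choose an adapter without being told the task.

**Challenge and Prior Approaches.** PROTEUS (Le et al., 2026) makes this choice with *task-local signatures*. It fits Gaussian statistics to the embeddings of each task under that task's own adapter. Each test input votes for the signature that gives it the highest likelihood. Suppose that inputs from other tasks have expected squared Mahalanobis distance at least $(1+\delta)d$. For signatures of equal volume, Le et al. show that $\delta$ of order $\sqrt{L/d}+L/d$ suffices, so a larger dimension makes retrieval easier.

That analysis identifies each fitted signature with the true law of the embeddings. Yet several of the benchmarks have at most about a thousand examples per task, in dimension 768. We ask how much of the guarantee survives estimation, when both the signature and the retrieval rule may be redesigned freely.

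**Solution Approach.** With far fewer than $d$ samples, the data reveal the value of a low-degree polynomial of the covariance at a test input, as Kong and Valiant (2018) showed in regression. We replace the precision matrix by the best such polynomial. We then prove that, for small batches, no other use of the training embeddings improves the sample size by more than a constant factor. Larger batches carry additional information in their $B^2$ pairwise inner products, and this becomes decisive when $B^2$ reaches the order of $L$.

**Technical Contribution.** We work with one Gaussian per task and a bounded condition number. The negative results require a sufficiently large concentration constant.

1. **Optimal sample size for small batches.** For fixed $\delta\in(\delta_k,\delta_{k-1})$, $k\ge2$, $B\le c\sqrt L$ and $BL\le cd$, task-local retrieval takes $\Theta(d^{1-1/k}(L/B)^{1/k})$ samples per task (Theorem 3.1a).
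2. **Collapse for larger batches.** For the same $\delta$, $B\ge C\sqrt L$ and $L\le cd$, it takes $\Theta(\sqrt L)$ (Theorem 3.1b).
3. **Consequences for the original guarantee.** If $L\to\infty$ and $L=o(d)$, per-input retrieval at any vanishing separation needs at least $d^{1-o(1)}$ samples (Corollary 3.2). For every fixed $\delta<\varrho-1$, the floored Gaussian fit with voting needs $\Omega(d)$ (Proposition 3.3).

## 2 Problem Setup and Related Works

### 2.1 Problem Setup

There are $n\ge2$ tasks. Task $i$ has an input law $\mathcal D_i$ and a fixed embedding map $h_i$ into $\mathbb R^d$. We scale the eigenvalue floor $\lambda_0$ of Le et al. to 1.

**Assumption 2.1 (Gaussian Tasks).** For $x\sim\mathcal D_i$, we have $h_i(x)\sim\mathcal N(\mu_i,\Sigma_i)$ with $I\preceq\Sigma_i\preceq\varrho I$.

**Assumption 2.2 (Separation and Concentration).** For $x\sim\mathcal D_j$ and $i\ne j$,
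$$\mathbb E\big[(h_i(x)-\mu_i)^\top\Sigma_i^{-1}(h_i(x)-\mu_i)\big]\ge(1+\delta)d .$$
Also, $h_i(x)$ has the convex concentration property (CCP) with constant $K$. That is, every convex 1-Lipschitz function of it deviates from its mean by $t$ or more with probability at most $2e^{-t^2/K^2}$.

These are the distributional assumptions of Le et al. for one component per task, together with a ceiling $\varrho>1$. The ceiling only shrinks the class, so our lower bounds also hold without it.

**Definition 2.3 (Task-Local Sample Complexity).** A *task-local rule* receives, for each $i$, $N$ independent training embeddings $h_i(x)$ with $x\sim\mathcal D_i$. It also receives all $n$ embeddings of each of $B$ independent test inputs from one unknown task, and it outputs a task. For $\epsilon\in(0,1/2]$, let $N^*$ be the least $N\ge1$ for which some rule has error at most $\epsilon$ on every task of every instance satisfying the two assumptions. The probability covers both training and test data.

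A rule may be randomized, may know $\varrho,\delta,K$, and may retain all its training embeddings. Lower bounds on $N^*$ therefore cover every signature computed from those embeddings and every way of aggregating a batch. Throughout, $L=\log(n/\epsilon)$.

### 2.2 Related Work

**Gaussian statistics for retrieval.** Mahalanobis scores are widely used in outlier detection (Lee et al., 2018) and class-incremental learning (Goswami et al., 2023). Talur et al. (2026) document their weakness with few samples. Heidari et al. (2026) bound routing error by the overlap of fitted densities plus a model-fit term. Our question is the optimal sample size under the separation condition of Le et al.

**Estimation with fewer samples than dimensions.** The closest technical work is Kong and Valiant (2018), which follows Verzelen and Gassiat (2018). For well-conditioned regression designs, they estimate the unexplained variance to accuracy $O(\eta)$ from $O_\eta(d^{1-1/\log(1/\eta)})$ samples. They also prove this accuracy optimal up to a constant factor, at constant success probability. Polynomial approximation of the inverse, its unbiased estimation, moment matching and exponents of the form $1-1/k$ all come from this line of work.

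For retrieval, we locate the exact separations at which the exponent changes, and we find the optimal dependence on $n$, $\epsilon$ and $B$. The latter requires comparing laws that can be nearly singular, with matrix-valued moments, so a total-variation bound does not suffice.

**Other ingredients.** Our large-batch score adapts the two-sample statistics of Chen and Qin (2010) and Li and Chen (2012). The lower bound uses Gaussian conditioning in the spirit of Bolthausen (2014), a Wishart density expansion as in Bubeck et al. (2016), and the second-moment method for spiked covariances (Perry et al., 2018).

## 3 Proposed Method and Matching Lower Bounds

### 3.1 Retrieval Algorithm

**Intuition.** Retrieval only needs to distinguish a squared distance of $d$ from one of $(1+\delta)d$, so a relative approximation of $1/\lambda$ suffices. Let $T_k$ be the Chebyshev polynomial of the first kind, and put
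$$E_k=\frac1{T_{k+1}\big(\frac{\varrho+1}{\varrho-1}\big)},\qquad \delta_k=\frac{2E_k}{1-E_k}.$$
Then $\delta_0=\varrho-1$, $\delta_1=(\varrho-1)^2/(4\varrho)$, and $\delta_k\downarrow0$. Define the polynomial $p_k(\lambda)=\sum_{j=0}^k\gamma_j\lambda^j$ by
$$1-\lambda p_k(\lambda)=E_k\,T_{k+1}\Big(\frac{\varrho+1-2\lambda}{\varrho-1}\Big).\tag{1}$$
Since $|T_{k+1}|\le1$ on $[-1,1]$, every $\Sigma$ with $I\preceq\Sigma\preceq\varrho I$ satisfies
$$(1-E_k)\Sigma^{-1}\preceq p_k(\Sigma)\preceq(1+E_k)\Sigma^{-1}.\tag{2}$$
A gap survives this distortion when $(1-E_k)(1+\delta)>1+E_k$, which is the condition $\delta>\delta_k$.

**Design.** Fix a task and drop its index. Given a block size $M$, split $(2k+2)M$ training embeddings into disjoint groups. Two groups of size $M$ give sample means $\hat\mu,\hat\mu'$. Each of the other $k$ groups gives $M$ pair differences $(X-X')/\sqrt2$, whose outer products average to an estimate $\hat\Sigma_t$. Set
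$$\hat P=\sum_{j=0}^k\gamma_j\,\hat\Sigma_j\cdots\hat\Sigma_1,$$
where the empty product is $I$.

**Batch-wise inference.** Let $x_1,\dots,x_B$ be the batch embedded by this task's adapter. When $B\ge2$, put $b=\lfloor B/2\rfloor$, $y_q=(x_{2q-1}-x_{2q})/\sqrt2$ and $D=\langle x_1-\hat\mu,\,x_2-\hat\mu'\rangle$. The task's score is
$$(x_1-\hat\mu)^\top\hat P(x_1-\hat\mu)\qquad\text{for a single input},\tag{3}$$
$$\frac1b\sum_{q\le b}y_q^\top\hat Py_q+2D\qquad\text{for a small batch},\tag{4}$$
$$\operatorname{tr}\big[(\hat\Sigma_1'-\hat\Sigma_1)(\hat\Sigma_2'-\hat\Sigma_2)\big]+2D\qquad\text{for a large batch}.\tag{5}$$
In (5), $B\ge4M$, and $\hat\Sigma_1',\hat\Sigma_2'$ average $y_qy_q^\top$ over two disjoint sets of $M$ indices. The rule returns the task with the smallest score.

### 3.2 Sample Complexity Analysis

**Theorem 3.1 (Optimal Sample Size).** *Fix $\varrho>1$, $k\ge2$ and $\delta\in(\delta_k,\delta_{k-1})$. There is $K_0=K_0(\varrho,\delta)$ such that the following hold for each $K\ge K_0$, with $c,C>0$ depending only on $\varrho,\delta,K$.*

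*(a) If $B\le c\sqrt L$ and $BL\le cd$, then*
$$c\,d^{1-1/k}(L/B)^{1/k}\le N^*\le C\,d^{1-1/k}(L/B)^{1/k}.$$

*(b) If $B\ge C\sqrt L$ and $L\le cd$, then $c\sqrt L\le N^*\le C\sqrt L$.*

*The upper bounds hold for every $K>0$ and are attained by (3)–(5).*

The proofs are in Appendices A and B. For $\varrho=9$, the first steps of the staircase are as follows.

| Separation $\delta$ | $N^*$ in regime (a) | $N^*$ in regime (b) |
|---|---|---|
| $(32/49,\ 16/9)$ | $d^{1/2}(L/B)^{1/2}$ | $\sqrt L$ |
| $(64/225,\ 32/49)$ | $d^{2/3}(L/B)^{1/3}$ | $\sqrt L$ |
| $(128/961,\ 64/225)$ | $d^{3/4}(L/B)^{1/4}$ | $\sqrt L$ |

The hard instance for (a) is benign by the standards of the original analysis. All its embeddings are centered Gaussians, all its signatures have the same determinant, and its embedding maps read mutually orthogonal blocks of the input. With exact signatures, its per-input error is at most $Cne^{-cd}$. Once signatures are estimated, a larger dimension makes it harder.

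Part (a) also gives the cost of the hypothesis in the voting corollary of Le et al., that the per-input error is below $1/2$. For $C\le\log n\le cd$, this hypothesis alone takes $\Omega(d^{1-1/k}(\log n)^{1/k})$ samples. At their separation threshold $\sqrt{L/d}$, the cost is at least nearly linear.

**Corollary 3.2 (Vanishing Separation).** *Fix $\varrho>1$, $K^2\ge3\varrho$ and $B=1$. If $d\to\infty$ with $L\to\infty$, $L=o(d)$ and $\delta\to0$, then $N^*\ge d^{1-o(1)}$.*

**How close is the original estimator to these limits?** Its single-component version maximizes the Gaussian likelihood subject to the floor $\hat\Lambda\succeq I$ on the covariance. It misses the whole staircase, and voting does not help.

**Proposition 3.3 (Floored Fit with Voting).** *Fix $0<\delta<\varrho-1$. There are $K,c,C>0$ and, for each large $d$, a two-task instance satisfying the assumptions with $\Sigma_1=\Sigma_2$, for which the following holds. For all $1\le N\le cd$ and all $B$, plurality voting with the floored Gaussian fits retrieves task 1 correctly with probability at most $Ce^{-cd}$.*

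The proof is in Appendix C.

## 4 Conclusion

For well-conditioned Gaussian tasks in the ranges of Theorem 3.1, the sample cost of task-local retrieval has two regimes. With small batches, the separation determines a polynomial degree $k$, and the cost grows as $d^{1-1/k}$. With batches of at least a large constant times $\sqrt{\log(n/\epsilon)}$, it is independent of dimension. Frozen signatures attain both rates. Appendix D lists what remains open.

## A Upper Bounds

Constants $c,C$ depend only on $\varrho,\delta,k,K$ and may change between lines. For matrices, $\|\cdot\|$ is the operator norm.

### A.1 Concentration Tools

Let $Y\in\mathbb R^{d\times b}$ have independent centered columns $y_q$ with CCP constant $O(1)$. For a fixed matrix $H$ and $u\ge1$, each of the following holds with probability at least $1-2e^{-u}$:
$$\Big|\sum_q(y_q^\top Hy_q-\mathbb E\,y_q^\top Hy_q)\Big|\le C\big(\sqrt{bu}\,\|H\|_F+u\|H\|\big),\tag{6}$$
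$$\|Y\|\le C(\sqrt d+\sqrt b+\sqrt u).\tag{7}$$
The first is the Hanson–Wright inequality of Adamczak (2015), summed with Bernstein's inequality. The second is the standard net bound for independent sub-Gaussian columns.

A Gaussian with covariance $\Sigma$ has CCP constant $\sqrt{2\|\Sigma\|}$. If $x,x'$ are independent with CCP constant $K$, then $(x-x')/\sqrt2$ has CCP constant $2K$. To see this, apply the property in $x$ and then in $x'$, noting that partial expectations preserve convexity and Lipschitz constants.

**Lemma A.1.** *Let $1\le b,u\le M\le d$, and fix $Y\in\mathbb R^{d\times b}$. With probability at least $1-Ce^{-u}$,*
$$\frac1b\big|\operatorname{tr}Y^\top(\hat P-p_k(\Sigma))Y\big|\le C\|Y\|^2\sqrt{\frac{u\,d^{k-1}}{b\,M^k}}.$$

**Proof.** Write $\hat\Sigma_t=U_tU_t^\top/M$, $Y_0=Y$ and $Y_t=\hat\Sigma_tY_{t-1}$. Condition on $Y_{t-1}$, whose range has dimension at most $b$. By (7), $\|U_t\|\le C\sqrt d$ and $\|U_t^\top Y_{t-1}\|\le C\sqrt M\|Y_{t-1}\|$. Hence $\|Y_t\|\le C(d/M)^{t/2}\|Y\|$ for $t\le k$. Telescoping gives
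$$\operatorname{tr}Y^\top(\hat\Sigma_j\cdots\hat\Sigma_1-\Sigma^j)Y=\sum_{t=1}^j\operatorname{tr}\big[(\hat\Sigma_t-\Sigma)H_t\big],\qquad H_t=Y_{t-1}Y^\top\Sigma^{j-t}.$$
Each $H_t$ is independent of $\hat\Sigma_t$, has rank at most $b$, and has norm at most $C(d/M)^{(k-1)/2}\|Y\|^2$. By (6), its term is at most $C\sqrt{bu/M}\,\|H_t\|$ in absolute value. Sum over $t$ and $j$. ∎

### A.2 Error of the Three Scores

Take $u=CL$, large enough that a union bound over all tasks and all events below costs at most $\epsilon$. Fix a small $\eta>0$. We choose the constant $C_1$ below large in terms of $\eta$, and then the constant $c$ of the theorem small in terms of both.

Fix the task being scored. Let $\mu+\Delta$ and $\Sigma'$ be the mean and covariance of the test embeddings in its space. For the true task, $\Delta=0$ and $\Sigma'=\Sigma$. For a false task, $\|\Sigma'\|\le C$ and
$$\operatorname{tr}(\Sigma^{-1}\Sigma')+\|\Delta\|^2\ge(1+\delta)d.\tag{8}$$
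When $B\ge2$, we have $D=\langle\Delta+e,\Delta+e'\rangle$ for independent centered sub-Gaussian vectors $e,e'$. Thus
$$\big|D-\|\Delta\|^2\big|\le C\|\Delta\|\sqrt u+C\sqrt{du}\le\tfrac12\|\Delta\|^2+\tfrac12\eta d.\tag{9}$$

For part (a), set $M=\lceil C_1d^{1-1/k}(L/B)^{1/k}\rceil$. Since $BL\le cd$ and $k\ge2$, we have $M\le d$ and $M\ge C_1\sqrt{dL/B}\ge\max(u,B)$. The error in Lemma A.1 is then an arbitrarily small multiple of $\|Y\|^2$.

**Single inputs.** Put $y=x_1-\hat\mu$. By the lemma and (2), score (3) lies between $(1-E_k-\eta)\,y^\top\Sigma^{-1}y$ and $(1+E_k+\eta)\,y^\top\Sigma^{-1}y$.

The function $x\mapsto\|\Sigma^{-1/2}(x-\mu)\|$ is convex and 1-Lipschitz. Its value at $x_1$ is therefore within $C\sqrt u$ of its root mean square. Also $\|\Sigma^{-1/2}(\hat\mu-\mu)\|\le C\sqrt{d/M}$. So $y^\top\Sigma^{-1}y\le(1+\eta)d$ for the true task, and $y^\top\Sigma^{-1}y\ge(1+\delta-\eta)d$ for a false one. Since $\delta>\delta_k$, the true task wins when $\eta$ is small.

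**Small batches.** Let $Y=[y_1,\dots,y_b]$, so that $\|Y\|^2\le Cd$. By the lemma and (6), the first term of (4) is within $2\eta d$ of $\operatorname{tr}(p_k(\Sigma)\Sigma')$. By (2), (8) and (9), the true score is at most $(1+E_k+3\eta)d$. Every false score is at least $((1-E_k)(1+\delta)-3\eta)d$. Again the true task wins.

**Large batches.** Set $M=\lceil C_1\sqrt L\rceil$. The trace in (5) is a signed sum of four terms $\|U^\top U'\|_F^2/M^2$. Here $U,U'$ are independent $d\times M$ matrices with column covariances $\Sigma_U,\Sigma_{U'}\in\{\Sigma,\Sigma'\}$.

Apply (6) to $U'$ with $H=UU^\top$, for which $\|H\|\le Cd$ and $\|H\|_F\le Cd\sqrt M$. Then apply it to $U$ with $H=\Sigma_{U'}$. This gives
$$\Big|\frac{\|U^\top U'\|_F^2}{M^2}-\operatorname{tr}(\Sigma_U\Sigma_{U'})\Big|\le Cd\Big(\frac{\sqrt u}M+\frac u{M^2}\Big)+C\sqrt{du}\le\eta d.$$
The true score is at most $5\eta d$, and a false score is at least $\|\Sigma'-\Sigma\|_F^2+\|\Delta\|^2-5\eta d$. By (8), $\sqrt d\,\|\Sigma'-\Sigma\|_F+\|\Delta\|^2\ge\delta d$. A false score is therefore at least $(\min\{\delta^2/4,\delta/2\}-5\eta)d$, and the true task wins for small $\eta$.

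In each case $N=(2k+2)M$, which proves the upper bounds. ∎

## B Lower Bounds

A *test* is a measurable function $\varphi$ with values in $[0,1]$, and $P\varphi$ is its expectation under $P$. A *standard* matrix has independent $\mathcal N(0,1)$ entries. We write $\mathcal W_b(m)$ for the law of $Z^\top Z$ with $Z$ a standard $m\times b$ matrix. The conditions of Theorem 3.1 allow us to assume that $d$ is large.

### B.1 Two Comparison Lemmas

**Lemma B.1.** *Suppose an observation has $n$ independent blocks. Under index $j$, block $j$ has law $P$ and the others have law $Q$. Assume that $P\varphi\ge1/4$ implies $Q\varphi\ge e^{-t}$ for every test. If some rule recovers each $j$ with error at most $\epsilon\le1/2$, then $L\le2t+3$.*

**Proof.** Let $p,q$ be densities of $P,Q$, and let $A=\{p>e^tq\}$. Then $Q(A)<e^{-t}$, so $P(A)<1/4$. The restriction $P_0$ of $P$ to $A^c$ has mass at least $3/4$ and satisfies $P_0\le e^tQ$.

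The success probability under $j$ is at most $1/4+e^tQ^{\otimes n}(\text{output }j)$. Summing over $j$ gives $n\le4e^t$. The laws under indices 1 and 2 both dominate $e^{-t}P_0\otimes P_0\otimes Q^{\otimes(n-2)}$, so $2\epsilon\ge\frac9{16}e^{-t}$. Hence $n/\epsilon\le16e^{2t}$. ∎

**Lemma B.2.** *Let $a$ range over a fixed finite set. Suppose $d_a\asymp d$, $\lambda_a,\lambda_a'\asymp1$ and $b^2\le cd$. Let $S$ and $S'$ be tuples of independent matrices $S_a\sim\lambda_a\mathcal W_b(d_a)$ and $S_a'\sim\lambda_a'\mathcal W_b(d_a)$. Put $v=((\lambda_a'-\lambda_a)d_aI_b)_a$. Then $\Pr(S\in\mathcal A)\ge1/8$ implies $\Pr(S'\in\mathcal A+v)\ge e^{-Cb^2}$.*

**Proof.** With $U=\Delta/(\lambda m)$, the density of $\lambda\mathcal W_b(m)$ at $\lambda mI+\Delta$ is
$$c_{b,m}\,\lambda^{-b(b+1)/2}\exp\Big(\frac{m-b-1}2\log\det(I+U)-\frac m2\operatorname{tr}U\Big).$$
Suppose $m\asymp d$, $\lambda\asymp1$ and $\|\Delta\|_F^2\le Cb^2d$. Then $\|U\|_F\le1/2$, so $|\log\det(I+U)-\operatorname{tr}U|\le\|U\|_F^2$. The exponent is at most $m\|U\|_F^2+(b+1)\sqrt b\,\|U\|_F\le Cb^2$ in absolute value. The density is thus $c_{b,m}e^{O(b^2)}$ for both $\lambda=\lambda_a$ and $\lambda=\lambda_a'$.

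We have $\mathbb E\|S_a-\lambda_ad_aI\|_F^2=\lambda_a^2d_ab(b+1)$. By Markov's inequality, all these deviations obey the required bound with probability at least $15/16$. Integrate the density comparison over the intersection of this event with $\mathcal A$. ∎

### B.2 Large Batches

We show that $N^*\ge c\sqrt L$ for every $B$, provided $\delta<\delta_1$, $K^2\ge2\varrho$ and $L\le cd$. Let $d_1=\lfloor d/2\rfloor$, $d_2=d-d_1$ and $\bar\lambda=(d_1+\varrho d_2)/d$. Inputs consist of $n$ blocks in $\mathbb R^d$, and $h_i$ returns block $i$.

For each index $j$, draw an instance as follows. Set $\Sigma_j=\bar\lambda I$. Let the other $\Sigma_i$ be independent Haar rotations of $I_{d_1}\oplus\varrho I_{d_2}$, and set all $\mu_i=0$. An input from task $j$ has independent $\mathcal N(0,\bar\lambda I)$ blocks. It satisfies the separation condition because, for $i\ne j$,
$$\bar\lambda\operatorname{tr}(\Sigma_i^{-1})/d\longrightarrow(1+\varrho)^2/(4\varrho)=1+\delta_1.$$
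For inputs from other tasks, make the false blocks standard Gaussians with distant means.

Test this instance on task $j$. The batch carries no information about $j$, and the training data have the form in Lemma B.1. Both $P$ and $Q$ are rotation invariant, so they have the same conditional law given the Gram matrix. That matrix is $\bar\lambda\mathcal W_N(d_1)+\bar\lambda\mathcal W_N(d_2)$ under $P$, and $\mathcal W_N(d_1)+\varrho\mathcal W_N(d_2)$ under $Q$, with independent summands. The two shifts in Lemma B.2 sum to zero.

We may assume $N^2\le L$. If $P\varphi\ge1/4$, the conditional expectation of $\varphi$ given the Gram matrix is at least $1/8$ with probability at least $1/8$. Lemma B.2 then gives $Q\varphi\ge e^{-CN^2}$, and Lemma B.1 gives $L\le CN^2$. ∎

### B.3 Small Batches

This argument applies to every $k\ge2$ and $\delta\in(0,\delta_{k-1})$.

**The spectrum.** Let $1=\lambda_0<\dots<\lambda_k=\varrho$ be the points at which $T_k\big(\frac{\varrho+1-2\lambda}{\varrho-1}\big)$ takes the values $(-1)^a$, $a=0,\dots,k$. Choose positive weights $\omega_a\propto\prod_{a'\ne a}|\lambda_a-\lambda_{a'}|^{-1}$, scaled so that $\sum_{a\text{ odd}}\omega_a/\lambda_a=1$. A divided difference of order $k$ vanishes on polynomials of lower degree, so
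$$\sum_a(-1)^a\omega_a\lambda_a^j=0\qquad(0\le j\le k-1).\tag{10}$$
By (1), $p_{k-1}(\lambda_a)=(1-(-1)^aE_{k-1})/\lambda_a$. Applying (10) to $p_{k-1}$ gives $\sum_{a\text{ even}}\omega_a/\lambda_a=(1+E_{k-1})/(1-E_{k-1})$. Therefore
$$\sum_a(-1)^a\omega_a/\lambda_a=\delta_{k-1}.\tag{11}$$

Put $\alpha=\delta/\delta_{k-1}<1$ and
$$\pi_a=\frac{\alpha\omega_a}{\lambda_a}\mathbf 1\{a\text{ odd}\}+\frac{1-\alpha}{k+1}.$$
These numbers sum to 1. Choose integers $d_a=\pi_ad+O(1)$ with sum $d$, and set
$$\lambda_a'=\lambda_a+(-1)^a\alpha\omega_a\,d/d_a.$$
For large $d$, the $\lambda_a'$ are bounded away from zero. They are at most $K_0^2/2$, where $K_0^2=2\varrho+4\alpha\max_a\omega_a/\pi_a$.

**The instance.** Independently for each task $i$, split $\mathbb R^d$ into Haar-random orthogonal subspaces of dimensions $d_a$, with projections $\Pi_a$. Put $\Sigma_i=\sum_a\lambda_a\Pi_a$ and $\Sigma_i'=\sum_a\lambda_a'\Pi_a$. An input from task $j$ has $n$ independent blocks. Block $j$ is $\mathcal N(0,\Sigma_j)$, block $i\ne j$ is $\mathcal N(0,\Sigma_i')$, and $h_i$ returns block $i$.

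By (11), $\operatorname{tr}(\Sigma_i^{-1}\Sigma_i')=(1+\delta)d$. Both assumptions thus hold for $K\ge K_0$.

**The comparison.** In each task's space, the rule sees a training matrix $X\in\mathbb R^{d\times N}$ and a batch matrix $Y\in\mathbb R^{d\times B}$. Let $P$ and $Q$ be the laws of $(X,Y)$ for a true and a false task, averaged over the subspaces. Put $S_a=Y^\top\Pi_aY$. These matrices are independent, with laws $\lambda_a\mathcal W_B(d_a)$ for a true task and $\lambda_a'\mathcal W_B(d_a)$ for a false one.

The law of $(\Sigma,Y)$ is rotation invariant in both cases. Rotations act transitively on the pairs with the prescribed spectrum and a given tuple $S=(S_a)$. Hence the conditional law $\mathcal K_S$ of $(X,Y)$ given $S$ is the same in both cases. The main step is the following lemma, proved in Section B.4.

**Lemma B.3 (Matched Moments).** *Let $S,S'$ be tuples of positive definite matrices with $\sum_a\lambda_a^jS_a=\sum_a\lambda_a^jS_a'$ for $0\le j\le k-1$. Suppose that*
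$$B^2+BN^k/d^{k-1}\le s\le N\le cd.$$
*Then $\mathcal K_S\varphi\ge1/8$ implies $\mathcal K_{S'}\varphi\ge e^{-Cs}$ for every test $\varphi$.*

**Proof of the lower bound in Theorem 3.1(a).** Take $s,N$ as in the lemma, and suppose $P\varphi\ge1/4$. The set $\mathcal A=\{S:\mathcal K_S\varphi\ge1/8\}$ has probability at least $1/8$ for a true task. By Lemma B.2, $\mathcal A+v$ has probability at least $e^{-CB^2}$ for a false task, where $v_a=(-1)^a\alpha\omega_ad\,I_B$.

By (10), this shift preserves the moments in Lemma B.3. Hence $Q\varphi\ge e^{-C_2s}$ for a constant $C_2$. By Lemma B.1, error at most $\epsilon$ forces $L\le(2C_2+3)s$.

Now choose
$$s=\frac L{2C_2+4},\qquad N=\Big\lfloor d\Big(\frac s{2Bd}\Big)^{1/k}\Big\rfloor.$$
Then $BN^k/d^{k-1}\le s/2$, and $B\le c\sqrt L$ gives $B^2\le s/2$. The condition $BL\le cd$ makes $N/d$ small and gives $N\ge\frac12\sqrt{sd/(2B)}\ge s$. So the lemma applies, and $N$ samples do not suffice. ∎

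**Proof of Corollary 3.2.** Fix $k$. Since $K_0^2\to2\varrho$ as $\alpha\to0$, some fixed separation $\delta'\in(0,\delta_{k-1})$ has $K_0^2\le3\varrho$. Its instances are admissible for all $\delta\le\delta'$. Hence eventually $N^*\ge c_kd^{1-1/k}$, and $k$ is arbitrary. ∎

### B.4 Proof of Lemma B.3

We decompose the training data into a part determined by the matched moments, a small perturbation, and a part comparable to pure noise.

**Step 1: a spiked model.** Put $r=(k+1)B$, $m=d_0+(k-1)B\asymp d$, $\bar S=\sum_aS_a$ and $J=\bigoplus_{a=0}^k(\lambda_a-1)I_B$. Stack the blocks $S_a^{1/2}\bar S^{-1/2}$ into $W\in\mathbb R^{r\times B}$. Then $W^\top W=I$, and we complete $W$ to an orthogonal matrix $[W,W_\perp]$. By hypothesis,
$$\bar S\ \text{ and }\ W^\top J^jW\ \ (0\le j\le k-1)\quad\text{are the same for }S\text{ and }S'.\tag{12}$$
Let $\Gamma_1$ be a standard $m\times kB$ matrix, and let $V_1=\Gamma_1(\Gamma_1^\top\Gamma_1)^{-1/2}$. Define
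$$V=\begin{pmatrix}W^\top\\V_1W_\perp^\top\end{pmatrix},\qquad\Sigma^\circ=(I_{B+m}+VJV^\top)\oplus\bigoplus_{a\ge1}\lambda_aI_{d_a-B},\qquad Y^\circ=\begin{pmatrix}\bar S^{1/2}\\0\end{pmatrix}.$$
We have $V^\top V=I$ and $VW=\binom I0$. So $(\Sigma^\circ,Y^\circ)$ has the prescribed spectrum and the tuple $S$. We obtain $\mathcal K_S$ by sampling training data with covariance $\Sigma^\circ$ and applying a common independent Haar rotation to them and to $Y^\circ$.

The rotation, $Y^\circ$ and the last $d-B-m$ training rows have the same law for $S$ and $S'$, and they are independent of the other rows. After averaging $\varphi$ over them, it suffices to treat tests of the first $B$ rows and the next $m$ rows. These are
$$O_1=A_1Z_1^\top+\Xi_1,\qquad X'=V_1G_1Z_1^\top+\Xi,$$
where $A_1=W^\top J^{1/2}$ and $G_1=W_\perp^\top J^{1/2}$. The matrices $Z_1\in\mathbb R^{N\times r}$, $\Xi_1$, $\Xi$ and $\Gamma_1$ are independent and standard.

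Let $\ell=2k-1$ and $\theta=\sqrt{\ell/m}$. For a matrix indexed by $t$, a star denotes transposition if $t$ is even and no change if $t$ is odd. Splitting $\sqrt\ell\,\Xi$ into $\ell$ independent standard matrices gives
$$\sqrt\ell\,X'=R_0+\theta\Gamma_1G_1Z_1^\top+\sum_{t=2}^{\ell}\Xi_t^*+\Xi',\qquad R_0=\theta(\sqrt m\,V_1-\Gamma_1)G_1Z_1^\top.\tag{13}$$

**Step 2: alternating conditioning.** For fixed $A$ and independent standard $Z,\Xi$, Gaussian regression provides independent standard matrices $\tilde\Xi,\tilde Z$, linear in $(Z,\Xi)$, such that
$$AZ^\top+\Xi=(I+AA^\top)^{1/2}\tilde\Xi,\qquad Z=\tilde\Xi^\top(I+AA^\top)^{-1/2}A+\tilde Z(I+A^\top A)^{-1/2}.$$
Apply this to $O_t=A_tZ_t^\top+\Xi_t$ for $t=1,\dots,\ell-1$, defining recursively
$$A_{t+1}=\theta\,\tilde\Xi_t^\top(I+A_tA_t^\top)^{-1/2}A_tG_t^\top,\qquad G_{t+1}=(I+A_t^\top A_t)^{-1/2}G_t^\top,$$
$$Z_{t+1}=\Gamma_t,\qquad\Gamma_{t+1}=\tilde Z_t.$$
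By induction, $A_t$ and $G_t$ are functions of $\tilde\Xi_1,\dots,\tilde\Xi_{t-1}$. Those matrices, together with $Z_t$, $\Gamma_t$ and the unused noise matrices, are independent and standard. Moreover,
$$(\theta\Gamma_tG_tZ_t^\top)^\top=A_{t+1}Z_{t+1}^\top+\theta\Gamma_{t+1}G_{t+1}Z_{t+1}^\top.$$
Substituting repeatedly into (13) yields
$$\sqrt\ell\,X'=F+R+H+\Xi',\tag{14}$$
where
$$F=\sum_{t=2}^{k-1}O_t^*+\sum_{t=k}^{\ell-1}\tilde\Xi_t^*,\qquad R=R_0+\sum_{t=k}^{\ell-1}(O_t^*-\tilde\Xi_t^*)+A_\ell Z_\ell^\top,\qquad H=\theta\Gamma_\ell G_\ell Z_\ell^\top+\Xi_\ell.$$
The matrix $\Xi'$ is independent of $(O_1,F,R,H)$.

**Step 3: $(O_1,F)$ has the same law for $S$ and $S'$.** Put $\Phi_{t,j}=A_t(G_t^\top G_t)^jA_t^\top$, so that $O_t=(I+\Phi_{t,0})^{1/2}\tilde\Xi_t$. Dropping the index $t$ on $A$ and $G$, the recursion gives
$$\Phi_{t+1,j}=\theta^2\,\tilde\Xi_t^\top(I+\Phi_{t,0})^{-1/2}\Big[AG^\top G\big((I+A^\top A)^{-1}G^\top G\big)^jA^\top\Big](I+\Phi_{t,0})^{-1/2}\tilde\Xi_t.$$
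Substitute $(I+A^\top A)^{-1}=I-A^\top(I+\Phi_{t,0})^{-1}A$ and expand. The bracket becomes a function of $\Phi_{t,0},\dots,\Phi_{t,j+1}$. Hence $O_t$ is a fixed function of $\tilde\Xi_1,\dots,\tilde\Xi_t$ and $\Phi_{1,0},\dots,\Phi_{1,t-1}$.

Finally, $\Phi_{1,j}=W^\top J\big((I-WW^\top)J\big)^jW$ is a polynomial in the matrices $W^\top J^iW$ with $i\le j+1$. The claim follows from (12), because $(O_1,F)$ involves $O_t$ only for $t\le k-1$.

**Step 4: $R$ is small.** We claim that for every $h\ge1$ there is $C_h$ with
$$\Pr(\|R\|_F^2>C_hs)\le e^{-hs}.\tag{15}$$
Let $q_t=N$ for odd $t$ and $q_t=m$ for even $t$. This is the number of columns of $\tilde\Xi_t$. The recursion gives $\operatorname{rank}A_t\le B$ and $\|G_t\|^2\le\varrho$. Let $\Theta_t$ project onto the column space of $A_t$. It is independent of $\tilde\Xi_t$.

Since $B^2\le s\le N\le m$, the following bounds hold together with probability at least $1-e^{-hs}$:
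$$\|\Theta_t\tilde\Xi_t\|^2\le C_hq_t\ \ (t<\ell),\qquad\|Z_1\|^2,\|Z_\ell\|^2\le C_hN,\qquad\|\sqrt m\,V_1-\Gamma_1\|_F^2\le C_hs.$$
The first two are Gaussian operator-norm bounds. For the third, $\|\sqrt m\,V_1-\Gamma_1\|_F$ is the distance from $\Gamma_1$ to the set $\{U:U^\top U=mI\}$, so it is 1-Lipschitz in $\Gamma_1$. Its second moment is at most $\mathbb E\|\Gamma_1^\top\Gamma_1-mI\|_F^2/m=kB(kB+1)$, and Gaussian concentration applies.

On this event, $\|A_{t+1}\|^2\le C_h(q_t/d)\|A_t\|^2$, so $\|A_t\|^2\le C_h(N/d)^{\lfloor t/2\rfloor}$. The matrix $(I+A_tA_t^\top)^{1/2}-I$ has norm at most $\|A_t\|^2$ and vanishes on the kernel of $\Theta_t$. For either parity of $t\ge k$, it follows that
$$\|O_t-\tilde\Xi_t\|_F^2\le C_hBq_t(N/d)^{2\lfloor t/2\rfloor}\le C_hBN(N/d)^{t-1}\le C_hs.$$
Also $\|A_\ell Z_\ell^\top\|_F^2\le C_hBN(N/d)^{k-1}\le C_hs$ and $\|R_0\|_F^2\le C_hsN/d$. This proves (15).

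**Step 5: $H$ is comparable to pure noise.** Choose $C_0$ so that the event $\mathcal G=\{\|Z_\ell\|^2\le C_0N\}$ has probability at least $0.99$. Condition on all the $\tilde\Xi_t$. This fixes $O_1$, $F$ and $G_\ell$. Let $f$ be the density of the measure $\Pr(\mathcal G,\,H\in\cdot)$ with respect to the standard Gaussian law. Then $\mathbb Ef\ge0.99$.

Given $Z_\ell=Z$, the $m$ rows of $H$ are independent $\mathcal N(0,I+\Psi_Z)$, where $0\preceq\Psi_Z\preceq\beta ZZ^\top/m$ and $\beta=\ell\varrho$. Take $N/d$ small enough that $4\beta^2C_0N\le m$. Then $\|\Psi_Z\|\le1/2$ on $\mathcal G$. With an independent copy $Z'$, the Gaussian second-moment identity gives
$$\mathbb Ef^2=\mathbb E\Big[\mathbf 1_{Z,Z'\in\mathcal G}\det(I-\Psi_Z\Psi_{Z'})^{-m/2}\Big]\le\mathbb E\Big[\mathbf 1_{Z\in\mathcal G}\,e^{\beta^2\|Z^\top Z'\|_F^2/m}\Big].$$
Integrating over $Z'$, we obtain
$$\mathbb Ef^2\le\mathbb E\Big[\mathbf 1_{Z\in\mathcal G}\det(I_r-2\beta^2Z^\top Z/m)^{-r/2}\Big]\le2^{r^2/2}\le e^{Cs}.$$
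Hölder's inequality gives $\mathbb Ef\le(\mathbb Ef^{1/4})^{4/7}(\mathbb Ef^2)^{3/7}$. Hence $\|f\|_{1/4}=(\mathbb Ef^{1/4})^4\ge e^{-Cs}$.

Regard $\varphi$ as a test of $(O_1,\sqrt\ell X')$, and define
$$a_S=\mathbb E\big[\mathbf 1_{\mathcal G}\,\varphi(O_1,F+H+\Xi')\big],\qquad a_0=\mathbb E\,\varphi(O_1,F+\Xi_\ell+\Xi').$$
By Step 3, $a_0$ is the same for $S$ and $S'$. We claim that, for either tuple,
$$e^{-Cs}a_0^4\le a_S\le e^{Cs}a_0^{1/2}.\tag{16}$$
The upper bound follows from Cauchy–Schwarz and the bound on $\mathbb Ef^2$.

The lower bound uses reverse hypercontractivity (Borell, 1982; for the two-function form see Mossel et al., 2006). Let $\xi,\xi'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. The inequality states that $\mathbb Ef(\xi)g(\xi')\ge\|f\|_p\|g\|_q$ for $f,g\ge0$, whenever $p,q\in(0,1)$ and $0\le\rho\le\sqrt{(1-p)(1-q)}$.

Apply it conditionally, with $\xi=\Xi_\ell$, $\xi'=(\Xi_\ell+\Xi')/\sqrt2$, $p=q=1/4$ and $g(\xi')=\varphi(O_1,F+\sqrt2\,\xi')$. Here $\rho^2=1/2\le9/16$, and $\|g\|_{1/4}\ge(\mathbb Eg)^4$ because $0\le g\le1$. Jensen's inequality removes the conditioning and gives (16).

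**Step 6: combining the estimates.** For a test $g$ and a fixed shift $R$, Cauchy–Schwarz gives
$$\mathbb Eg(\Xi'+R)\le e^{\|R\|_F^2/2}\big(\mathbb Eg(\Xi')\big)^{1/2}.$$
Apply this to (14) in both directions, conditionally on everything except $\Xi'$. With (15), for either tuple and every $h\ge1$,
$$\mathcal K_S\varphi\le0.01+e^{-hs}+e^{C_hs/2}a_S^{1/2},\qquad a_S\le e^{-hs}+e^{C_hs/2}(\mathcal K_S\varphi)^{1/2}.\tag{17}$$
Suppose $\mathcal K_S\varphi\ge1/8$, and recall that $s\ge1$. The first inequality of (17), with $h=4$, gives $a_S\ge e^{-Cs}$. Using (16) for $S$ and then for $S'$ gives $a_{S'}\ge e^{-C's}$ for a constant $C'$. The second inequality of (17), for $S'$ and with $h=C'+1$, then gives $\mathcal K_{S'}\varphi\ge e^{-Cs}$. ∎

## C Proof of Proposition 3.3

Let $\eta=(\varrho-1-\delta)/5$ and $d_0=\lfloor\eta d/(\varrho-1)\rfloor$. Use two coordinate blocks as before. Both tasks have own-space law $\mathcal N(0,\Sigma)$ and false law $\mathcal N(0,\Sigma')$, where
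$$\Sigma=I_{d_0}\oplus\varrho I_{d-d_0},\qquad\Sigma'=\frac{(1+\delta)d}{d_0}I_{d_0}\oplus0.$$
Then $\operatorname{tr}(\Sigma^{-1}\Sigma')=\operatorname{tr}\Sigma'=(1+\delta)d\le\operatorname{tr}\Sigma-4\eta d$, and $\|\Sigma'\|=O(1)$. The assumptions therefore hold with a constant $K$.

The fitted mean $\hat\mu$ is the sample mean. The fitted covariance $\hat\Lambda$ is the sample covariance $\hat\Sigma$ with all eigenvalues below 1 raised to 1. Thus $\hat\Lambda\succeq I$, and $\hat\Lambda$ is the identity on $\ker\hat\Sigma$, which has codimension at most $N$. The score is $(x-\hat\mu)^\top\hat\Lambda^{-1}(x-\hat\mu)+\log\det\hat\Lambda$.

For one test input, the following bounds hold except with probability $Ce^{-cd}$. First, $\operatorname{tr}\hat\Sigma\le2\varrho d$ for both tasks. For $N\le cd$, this gives
$$0\le\log\det\hat\Lambda\le N\log(1+2\varrho d/N)\le\eta d.$$
Next, $x-\hat\mu$ is Gaussian and independent of $\hat\Sigma$. Projecting it onto $\ker\hat\Sigma$ and using (6), the true score is at least
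$$(1+1/N)(\operatorname{tr}\Sigma-\varrho N)-\eta d/2\ge\operatorname{tr}\Sigma+\operatorname{tr}\Sigma/N-\eta d.$$
The false score is at most $\|x-\hat\mu\|^2+\eta d\le\operatorname{tr}\Sigma'+\operatorname{tr}\Sigma/N+2\eta d$, which is smaller.

Each vote is therefore correct with probability at most $Ce^{-cd}$. The true task needs at least half of the votes, so Markov's inequality proves the claim for every $B$. ∎

## D Limitations and Future Works

**Parameter range.** Theorem 3.1 does not determine $N^*$ exactly at a threshold $\delta=\delta_k$, or in the window $c\sqrt L<B<C\sqrt L$. Part (a) requires $L$ to exceed a constant. Our constants are not optimized and depend on $\varrho$, $\delta$ and $K$, so they give no numerical prediction at $d=768$.

**Task locality.** The lower bounds concern rules that see each task's training data only through that task's adapter, as the signatures of Le et al. do. They do not cover rules that also embed training data with other adapters.

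**Modeling assumptions.** The upper bounds assume one Gaussian per task, a known spectral interval, and training embeddings drawn independently of the adapter. Extending them to mixtures with unknown component labels remains open.
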